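# ON THE SHARP WORST-CASE CONSTANT OF CYCLIC BLOCK COORDINATE GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the cyclic block coordinate gradient descent method for minimizing a smooth convex function of $p$ blocks of variables. Beck and Tetruashvili proved an $O(1/k)$ rate of convergence whose constant is of order $p^3$ for the stepsizes $1/L_i$ and of order $p$ for the stepsize $1/L$. We show that the best possible asymptotic constants are $p^2/(2\pi^2)+O(p)$ and $(1+o(1))\ln^2p/(2\pi^2)$, respectively. Both are instances of a closed-form expression which gives the worst case for every constant relative stepsize, up to a factor tending to one as $p$ grows. The asymptotically optimal stepsize follows. The upper bounds rest on a discrete isoperimetric inequality and on a nonlinear triangular truncation inequality, and they are matched by explicit instances.

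**Key words.** block descent methods, worst-case analysis, rate of convergence, isoperimetric inequality, convex optimization

**AMS subject classifications.** 90C06, 90C25, 65K05

## 1. Introduction

The block coordinate gradient descent (BCGD) method is a descendant of the Gauss–Seidel iteration. It visits $p$ blocks of variables in a cyclic order and takes one gradient step in each. Its global rate of convergence for smooth convex functions was established by Beck and Tetruashvili. They proved in [3, Theorem 3.6] that $k$ cycles with stepsizes $1/\bar L_i\le 1/L_i$ yield

$$f(\mathbf x_k)-f^*\le 4\bar L_{\max}\Big(1+\frac{pL^2}{\bar L_{\min}^2}\Big)\frac{R^2(\mathbf x_0)}{k+8/p}.\tag{1.1}$$

Here $L$ and $L_i$ are the global and the block Lipschitz constants of $\nabla f$, and $R(\mathbf x_0)$ is the radius of the initial level set. For the *exact* rule $\bar L_i=L_i$ this gives the constant $4L_{\max}(1+p^3L_{\max}^2/L_{\min}^2)$, and for the *conservative* rule $\bar L_i=L$ it gives $4L(1+p)$. The improvement of these constants was posed as a problem in [3].

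Hong, Wang, Razaviyayn, and Luo extended the sublinear rate in [5] to a large family of block methods. Sun and Hong obtained in [13] a constant of order $p^2$ for the exact rule, in the case of twice differentiable functions and scalar blocks with equal Lipschitz constants. For quadratic functions they also replaced the factor $p$ of the conservative rule by a squared logarithm. Their tool was triangular truncation of matrices, which was also used by Oswald in [12] and by Li et al. in [8].

In the opposite direction, Sun and Ye showed in [14] that on strongly convex quadratics the cyclic method can be about $p^2/(2\pi^2)$ times slower than the randomized method of Nesterov [11]. Their upper and lower estimates differ by a factor of about $4\pi^2$. Li and Sun recently proved in [7] that random permutations remove the slowdown.

For the gradient method, the exact worst case was found by Drori and Teboulle in [4]. Kamri, Glineur, Hendrickx, and Necoara studied the corresponding question for the BCGD method in [6], where upper bounds for given $p$ and $k$ are computed numerically. To the best of our knowledge, the true constant in (1.1) has not been identified for either stepsize rule.

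Our purpose is to identify it. We prove explicit upper and lower bounds on the worst-case constant as $k\to\infty$, and show that their ratio tends to one as $p\to\infty$, uniformly in the stepsize. In particular, the number $p^2/(2\pi^2)$ that appears in the example of Sun and Ye is extremal among *all* smooth convex functions. It arises in our proof from the isoperimetric inequality.

Section 2 describes the setting. The upper bounds are proved in section 3, and the worst-case instances are constructed in section 4. In section 5 the two are combined into the main result, Theorem 5.1, which is then applied to the two rules above and to the choice of the best stepsize.

Vectors and matrices are written in boldface, $\mathrm i$ is the imaginary unit, and $t_+=\max\{t,0\}$.

## 2. Problem formulation and normalization

Consider the problem of minimizing a convex differentiable function $f$ over $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_p}$, where $p\ge2$. Let $\mathbf P_i$ be the orthogonal projector onto the $i$th block. As in [3], we assume the following:

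- $\nabla f$ is Lipschitz with constant $L$, and $\|\mathbf P_i(\nabla f(\mathbf x+\mathbf P_i\mathbf h)-\nabla f(\mathbf x))\|\le L_i\|\mathbf P_i\mathbf h\|$ for all $\mathbf x,\mathbf h$, where $0<L_i\le L$.
- The optimal set $X^*$ is nonempty, with optimal value $f^*$, and
$$R(\mathbf x_0)=\max\{\|\mathbf x-\mathbf x^*\|:\ f(\mathbf x)\le f(\mathbf x_0),\ \mathbf x^*\in X^*\}<\infty .$$

> **The BCGD method.**
> **Input:** $\mathbf x_0\in\mathbb R^n$ and numbers $\bar L_i>L_i/2$.
> **General step** ($k=0,1,\dots$): Starting from $\mathbf x_k^0=\mathbf x_k$, compute
> $$\mathbf x_k^i=\mathbf x_k^{i-1}-\bar L_i^{-1}\mathbf P_i\nabla f(\mathbf x_k^{i-1}),\qquad i=1,\dots,p,$$
> and put $\mathbf x_{k+1}=\mathbf x_k^p$.

Multiplying the $i$th block of variables by $\sqrt{\bar L_i}$ turns all stepsizes into $1$ (cf. [6, Theorem 3.1]). In the new variables $\ell=\max_iL_i/\bar L_i$ is a common block Lipschitz constant, and the squared radius is at most $\bar L_{\max}R^2(\mathbf x_0)$. The sum of the block constants is a global Lipschitz constant [11, Lemma 2], so the new gradient is Lipschitz with constant $\Lambda=\min\{L/\bar L_{\min},\,p\ell\}$.

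Until the corollaries of section 5 we therefore assume that **all stepsizes equal $1$**, and that $f$ has block constants $\ell$ and global constant $\Lambda$, where

$$0<\ell<2,\qquad \ell\le\Lambda\le p\ell .$$

When $\Lambda=p\ell$, the global condition is redundant. We write

$$R=R(\mathbf x_0),\quad \Delta_k=f(\mathbf x_k)-f^*,\quad \mathbf d_k=\mathbf x_k-\mathbf x_{k+1},\quad a=1-\frac\ell2,\quad \nu=\frac{p\ell}{\Lambda}\in[1,p].$$

Given $(p,\ell,\Lambda)$, let $W_k$ be the supremum of $\Delta_k/R^2$ over all block dimensions, all such functions, and all nonoptimal $\mathbf x_0$. The quantities to be determined are

$$\underline W=\liminf_{k\to\infty}kW_k,\qquad \overline W=\limsup_{k\to\infty}kW_k .$$

Let $D(\mathbf x,\mathbf y)=f(\mathbf x)-f(\mathbf y)-\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle$. Convexity and the descent lemma give

$$0\le D(\mathbf x,\mathbf y)\le\frac\Lambda2\|\mathbf x-\mathbf y\|^2,\qquad D(\mathbf y+\mathbf P_i\mathbf h,\mathbf y)\le\frac\ell2\|\mathbf P_i\mathbf h\|^2.\tag{2.1}$$

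Applying a block gradient step with stepsize $1/\ell$ to the nonnegative function $D(\cdot,\mathbf y)$ yields the known inequality [6, Lemma 2.2]

$$\|\mathbf P_i(\nabla f(\mathbf x)-\nabla f(\mathbf y))\|^2\le2\ell D(\mathbf x,\mathbf y).\tag{2.2}$$

The $i$th step of cycle $k$ lowers $f$ by $\|\mathbf P_i\mathbf d_k\|^2-D(\mathbf x_k^i,\mathbf x_k^{i-1})$. Hence $f$ is nonincreasing along the subiterates, and

$$a\|\mathbf d_k\|^2\le\Delta_k-\Delta_{k+1}\le\|\mathbf d_k\|^2.\tag{2.3}$$

Finally, $\mathbf x\mapsto\frac2\Lambda\nabla f(\mathbf x)-\mathbf x$ is nonexpansive. This is a restatement of the cocoercivity of $\nabla f$ [10, Theorem 2.1.5].

## 3. Convergence analysis

The upper bounds involve the constants

$$b_1=\frac{\Lambda(\ln\nu+11)}{2\pi},\quad K_1=1+\frac{\Lambda+b_1^2}{a},\qquad\quad b_2=\frac{\ell(p+3)}{2\pi},\quad K_2=1+\frac{b_2^2}{a}.$$

For $0<a<K$ we also define

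$$Q_K(q)=K-2q+\frac{q^2}a,\qquad C(a,K)=\frac{K}{(1+c)^{1+c}(1-c)^{1-c}},\quad\text{where } c=\sqrt{\frac aK}.\tag{3.1}$$

Note that $Q_K>0$ and $K/4<C(a,K)<K$.

### 3.1. An estimate for a single cycle

Triangular truncation of $m\times m$ matrices has norm $\frac1\pi\ln m+O(1)$ [1, 9]. We begin with a nonlinear counterpart having the same leading constant. The trigonometric weights in its proof are modeled on the linear theory of [9].

**Lemma 3.1.** *Let $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_m$ be orthogonal projectors with mutually orthogonal ranges. Suppose that $\|\mathbf h_j-\mathbf h_i\|^2\le\omega_{i+1}+\dots+\omega_j$ for $0\le i<j\le m$, and let $\Omega=\sum_j\omega_j$. Then*

$$\sum_{j=1}^m\|\boldsymbol\Pi_j(\mathbf h_{j-1}-\mathbf h_0)\|^2\le\Big(\frac{\ln m+4}{\pi}\Big)^2\Omega .$$

*Proof.* We may assume that $m\ge2$. Put $\mathbf e_l=\mathbf h_l-\mathbf h_{l-1}$ and, for $r=0,\dots,2m-1$,

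$$\xi_r=\frac{(2r+1)\pi}{2m},\qquad w_r=\frac1{4m\sin(\xi_r/2)},\qquad \mathbf F_r=\sum_{l=1}^me^{-\mathrm il\xi_r}\mathbf e_l .$$

Let $\kappa(l)=\sum_rw_r\cos l\xi_r$.

For a positive half-integer $y$ we have $\sin(y\xi)/\sin(\xi/2)=1+2\sum_{1\le l<y}\cos l\xi$. Also, $\sum_r\cos l\xi_r=0$ for $0<l<2m$. Therefore $\sum_rw_r\sin y\xi_r=\frac12\operatorname{sgn}y$ for half-integers $y$ with $|y|<m$, and so

$$\mathbf h_{j-1}-\frac{\mathbf h_0+\mathbf h_m}2=\frac12\sum_l\operatorname{sgn}(j-\tfrac12-l)\,\mathbf e_l=\operatorname{Im}\sum_rw_re^{\mathrm i(j-1/2)\xi_r}\mathbf F_r .$$

The Cauchy–Schwarz inequality now gives

$$\sum_j\Big\|\boldsymbol\Pi_j\Big(\mathbf h_{j-1}-\frac{\mathbf h_0+\mathbf h_m}2\Big)\Big\|^2\le\kappa(0)\sum_rw_r\|\mathbf F_r\|^2=\kappa(0)\sum_{l,l'}\kappa(|l-l'|)\langle\mathbf e_l,\mathbf e_{l'}\rangle.\tag{3.2}$$

We have $\kappa(m)=0$, and the differences

$$\kappa(l-1)-\kappa(l)=\frac1{2m}\sum_r\sin\big((l-\tfrac12)\xi_r\big)=\frac1{2m}\csc\frac{(2l-1)\pi}{4m},\qquad l=1,\dots,m,$$

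are positive and decreasing. Thus, on $\{0,\dots,m\}$, the function $\kappa$ is a nonnegative combination of the functions $l\mapsto(s-l)_+$ with $s=1,\dots,m$. For each of these, the hypothesis implies

$$\sum_{l,l'}(s-|l-l'|)_+\langle\mathbf e_l,\mathbf e_{l'}\rangle=\sum_{t\in\mathbb Z}\Big\|\sum_{l\in(t,t+s]\cap[1,m]}\mathbf e_l\Big\|^2\le s\,\Omega .$$

Consequently (3.2) is at most $\kappa(0)^2\Omega$. Since $\|\mathbf h_m-\mathbf h_0\|^2\le\Omega$, the sum in the lemma is at most $(\kappa(0)+\frac12)^2\Omega$. By the convexity of the cosecant,

$$\kappa(0)\le\frac1{2m}\csc\frac\pi{4m}+\frac1\pi\int_{\pi/(2m)}^{\pi/2}\csc y\,dy\le\frac23+\frac1\pi\ln\frac{4m}\pi\le\frac{\ln m+4}\pi-\frac12 .\qquad∎$$

**Lemma 3.2.** *For every $k\ge0$ and $q\ge0$,*

$$\|\nabla f(\mathbf x_k)-q\mathbf d_k\|^2\le Q_{K_1}(q)\,(\Delta_k-\Delta_{k+1}).$$

*Proof.* Write $\mathbf g=\nabla f(\mathbf x_k)$, $\mathbf d=\mathbf d_k$, and $\delta=\Delta_k-\Delta_{k+1}$. Split the blocks into consecutive groups of $s=\lceil\Lambda/\ell\rceil$ blocks, the last group possibly shorter. There are $m\le\lceil\nu\rceil\le2\nu$ groups. Let $\boldsymbol\Pi_j$ project onto group $j$, and let $\mathbf z_j$ be the subiterate reached after that group, with $\mathbf z_0=\mathbf x_k$. Set $\tilde{\mathbf d}=\sum_j\boldsymbol\Pi_j\nabla f(\mathbf z_{j-1})$.

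Lemma 3.1 applies to $\mathbf h_j=\frac2\Lambda\nabla f(\mathbf z_j)-\mathbf z_j$ and $\omega_j=\|\boldsymbol\Pi_j\mathbf d\|^2$. Since $\boldsymbol\Pi_j(\mathbf z_{j-1}-\mathbf z_0)=\mathbf 0$, it yields

$$\|\tilde{\mathbf d}-\mathbf g\|\le\frac{\Lambda(\ln(2\nu)+4)}{2\pi}\|\mathbf d\|.$$

By (2.1) and (2.2), a step of length $t$ in one block changes any block of the gradient by at most $\ell t$. If block $i$ has $r$ predecessors in group $j$, it follows that $\|\mathbf P_i(\mathbf d-\tilde{\mathbf d})\|^2\le\ell^2r\|\boldsymbol\Pi_j\mathbf d\|^2$. Summing over $i$, we get

$$\|\mathbf d-\tilde{\mathbf d}\|^2\le\tfrac12\ell^2s(s-1)\|\mathbf d\|^2\le\ell^2(s-1)^2\|\mathbf d\|^2\le\Lambda^2\|\mathbf d\|^2 .$$

As $\ln2+4+2\pi<11$, we conclude that $\|\mathbf g-\mathbf d\|\le b_1\|\mathbf d\|$.

By (2.1), $\delta\le\langle\mathbf g,\mathbf d\rangle\le\delta+\frac\Lambda2\|\mathbf d\|^2$. Therefore

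$$\begin{aligned}\|\mathbf g-q\mathbf d\|^2&=\|\mathbf g-\mathbf d\|^2+2(1-q)\langle\mathbf g,\mathbf d\rangle-(1-q^2)\|\mathbf d\|^2\\&\le(2\delta-\|\mathbf d\|^2)-2q\delta+(b_1^2+\Lambda+q^2)\|\mathbf d\|^2,\end{aligned}$$

and (2.3) completes the proof. ∎

**Theorem 3.3 (nonasymptotic rate).** *The sequence generated by the BCGD method satisfies*

$$f(\mathbf x_k)-f^*\le\frac{K_1R^2}{k+4},\qquad k=0,1,\dots.$$

*Proof.* Convexity gives $\Delta_k\le R\|\nabla f(\mathbf x_k)\|$. Lemma 3.2 with $q=0$ then shows that $\Delta_k-\Delta_{k+1}\ge\Delta_k^2/(K_1R^2)$. Hence $1/\Delta_{k+1}\ge1/\Delta_k+1/(K_1R^2)$ as long as $\Delta_{k+1}>0$. Since $K_1\ge1+\Lambda^2\ge2\Lambda$, we also have $\Delta_0\le\Lambda R^2/2\le K_1R^2/4$. ∎

*Remark* 3.1. In the setting of (1.1) we have $\ell\le1$, so

$$K_1\le2+\Big(1+\frac{(\ln p+11)^2}{2\pi^2}\Big)\Lambda^2<4(1+p\Lambda^2).$$

Thus Theorem 3.3 improves (1.1) for every $k$, every $p\ge2$, and all stepsizes allowed there.

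### 3.2. An isoperimetric estimate for many cycles

The constant $K_1$ will turn out to be the right one when $\nu$ is large. For $\nu=1$ we need a different argument, which averages the gradients over many cycles. Its core is the next lemma, a discrete relative of Dido's inequality: a curve of length $p$ with both ends on a line encloses an area of at most $p^2/(2\pi)$.

**Lemma 3.4.** *Let $\mathbf u$ be a unit vector and $\beta\in\mathbb R$. Suppose that vectors $\mathbf E_j$ and numbers $S_j$, $|j|\le p$, satisfy $S_0=0$ and*

$$\|\mathbf E_j\|^2\le2S_j\quad(|j|\le p),\qquad S_j-S_{j-1}=\langle\mathbf E_j,\mathbf u\rangle-\beta\quad(-p<j\le p).$$

*Then there are weights $\alpha_j\ge0$, $-p<j\le p$, whose sum over each residue class modulo $p$ is $1/p$, such that $\sum_j\alpha_j\mathbf E_j-\beta\mathbf u$ is orthogonal to $\mathbf u$ and has norm at most $(p+3)/(2\pi)$.*

*Proof.* We first join the positive and the negative indices into a closed sequence. Let $\Gamma_j=S_j-S_{j-p}$. Since $\Gamma_0\le0\le\Gamma_p$, there is $J\in\{1,\dots,p\}$ with $\Gamma_{J-1}\le0\le\Gamma_J$. Put

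$$\eta=\Gamma_J-\Gamma_{J-1}=\langle\mathbf E_J-\mathbf E_{J-p},\mathbf u\rangle,$$

and choose $t\in[0,1]$ with $\Gamma_{J-1}+t\eta=0$. Define

$$\tilde{\mathbf E}_j=\begin{cases}\mathbf E_j,&1\le j<J,\\ t\mathbf E_J+(1-t)\mathbf E_{J-p},&j=J,\\ \mathbf E_{j-p},&J<j\le p,\end{cases}\qquad \tilde S_j=\begin{cases}S_j,&0\le j<J,\\ S_{j-p},&J\le j\le p.\end{cases}$$

Then $\tilde S_0=\tilde S_p=0$ and

$$\tilde S_j-\tilde S_{j-1}=\langle\tilde{\mathbf E}_j,\mathbf u\rangle-\beta,\qquad j=1,\dots,p,\tag{3.3}$$

where the case $j=J$ follows from the choice of $t$. For $j\ne J$ we have $\|\tilde{\mathbf E}_j\|^2\le2\tilde S_j$. For $j=J$, using $\Gamma_J=(1-t)\eta$,

$$\|\tilde{\mathbf E}_J\|^2\le2tS_J+2(1-t)S_{J-p}-t(1-t)\eta^2=2\tilde S_J+t(1-t)(2\eta-\eta^2)\le2\tilde S_J+\tfrac14 .$$

Let $\alpha_j$ be the coefficient of $\mathbf E_j$ in $\frac1p\sum_j\tilde{\mathbf E}_j$. Summing (3.3) proves the orthogonality assertion. It remains to bound $\sum_j\zeta_j$, where $\zeta_j$ is the norm of the component of $\tilde{\mathbf E}_j$ orthogonal to $\mathbf u$.

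Set $\psi=\pi/(p+1)$ and, for $1\le j<p$,

$$c_j=\cot j\psi-\cot(j+1)\psi=\frac{\sin\psi}{\sin j\psi\,\sin(j+1)\psi}>0 .$$

Since $\sum_{j=1}^p\cot j\psi=0$, summation by parts in (3.3) gives

$$\sum_{j=1}^p\langle\tilde{\mathbf E}_j,\mathbf u\rangle\cot j\psi=\sum_{j=1}^{p-1}c_j\tilde S_j .$$

By Cauchy–Schwarz, $\zeta_j+\langle\tilde{\mathbf E}_j,\mathbf u\rangle\cot j\psi\le\|\tilde{\mathbf E}_j\|/\sin j\psi$. Therefore

$$\sum_{j=1}^p\zeta_j\le\frac1{2\sin\psi}+\sum_{j=1}^{p-1}\Bigg(\frac{\sqrt{2\tilde S_j}}{\sin j\psi}-c_j\tilde S_j\Bigg)\le\frac1{2\sin\psi}+\sum_{j=1}^{p-1}\frac1{2c_j\sin^2j\psi}.$$

Now $1/(c_j\sin^2j\psi)=\cot\psi+\cot j\psi$, so the right-hand side equals

$$\frac{\csc\psi+p\cot\psi}2=\frac{\cot(\psi/2)+(p-1)\cot\psi}2\le\frac{(p+1)^2}{2\pi}\le\frac{p(p+3)}{2\pi}.$$

Division by $p$ finishes the proof. ∎

We now apply this lemma to the subiterates of the method.

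**Lemma 3.5.** *Let $K\in\{K_1,K_2\}$, $\mathbf x^*\in X^*$, and $r_j=\|\mathbf x_j-\mathbf x^*\|$. Let $k\ge0$, $N\ge2$, and $\delta=\Delta_k-\Delta_{k+N}$. Then for every $q\ge0$,*

$$(N-2)\Delta_{k+N}\le\frac q2\Big(r_k^2-r_{k+N}^2+\frac\delta a\Big)+\Big(Q_K(q)\,\delta\sum_{j=k}^{k+N-1}r_j^2\Big)^{1/2}+M(R\sqrt\delta+\delta),\tag{3.4}$$

*where $M$ depends only on $p,\ell,\Lambda$.*

*Proof.* Assume that $\mathbf x^*=\mathbf 0$. If $\delta=0$, then $\mathbf x_k$ is optimal and the claim is trivial, so let $\delta>0$. In $(\mathbb R^n)^N$ consider $\mathbf X=(\mathbf x_k,\dots,\mathbf x_{k+N-1})$ and $\mathbf d=(\mathbf d_k,\dots,\mathbf d_{k+N-1})$. They satisfy

$$a\|\mathbf d\|^2\le\delta\le\|\mathbf d\|^2,\qquad 2\langle\mathbf d,\mathbf X\rangle=r_k^2-r_{k+N}^2+\|\mathbf d\|^2 .$$

Since $\langle\mathbf v,\mathbf X\rangle\le q\langle\mathbf d,\mathbf X\rangle+\|\mathbf v-q\mathbf d\|\|\mathbf X\|$, it suffices to find $\mathbf v$ such that

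$$\|\mathbf v-q\mathbf d\|^2\le Q_K(q)\delta,\qquad\langle\mathbf v,\mathbf X\rangle\ge(N-2)\Delta_{k+N}-M(R\sqrt\delta+\delta).\tag{3.5}$$

For $K=K_1$, the vector $\mathbf v=(\nabla f(\mathbf x_k),\dots,\nabla f(\mathbf x_{k+N-1}))$ has these properties by Lemma 3.2 and convexity.

Let $K=K_2$. List the subiterates as $\mathbf y_0=\mathbf x_k,\mathbf y_1,\dots,\mathbf y_{Np}=\mathbf x_{k+N}$. Extend the list by $\mathbf y_m=\mathbf y_0$ for $m<0$ and $\mathbf y_m=\mathbf y_{Np}$ for $m>Np$, and put $\mathbf g_m=\nabla f(\mathbf y_m)$. For $0\le m<Np$, let $\mathbf P_{[m]}$ project onto the block updated at $\mathbf y_m$. Define

$$\mathbf G_j=(\mathbf P_{[m]}\mathbf g_{m+j})_{0\le m<Np},\qquad\Sigma_j=\sum_{m\in\mathbb Z}D(\mathbf y_m,\mathbf y_{m+j}).$$

The sum has finitely many nonzero terms. By assembling the $p$ blocks of each cycle, we regard $\mathbf G_j$ as an element of $(\mathbb R^n)^N$. With this identification, $\mathbf G_0=\mathbf d$ and $\mathbf X=(\mathbf P_{[m]}\mathbf y_m)_m$.

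Inequality (2.2) gives $\|\mathbf G_j-\mathbf d\|^2\le2\ell\Sigma_j$. Moreover,

$$\Sigma_j-\Sigma_{j-1}=\sum_m\big(D(\mathbf y_m,\mathbf y_{m+j})-D(\mathbf y_{m+1},\mathbf y_{m+j})\big)=\delta-\langle\mathbf G_j,\mathbf d\rangle .$$

Hence Lemma 3.4 applies with

$$\mathbf u=\frac{\mathbf d}{\|\mathbf d\|},\qquad\mathbf E_j=\frac{\mathbf d-\mathbf G_j}{\ell\|\mathbf d\|},\qquad S_j=\frac{\Sigma_j}{\ell\|\mathbf d\|^2},\qquad\beta=\frac{\|\mathbf d\|^2-\delta}{\ell\|\mathbf d\|^2}.$$

Take $\mathbf v=\sum_j\alpha_j\mathbf G_j$. Its component along $\mathbf u$ is $\delta/\|\mathbf d\|$, and its orthogonal component has norm at most $b_2\|\mathbf d\|$. The first inequality of (3.5) follows:

$$\|\mathbf v-q\mathbf d\|^2\le\frac{\delta^2}{\|\mathbf d\|^2}-2q\delta+(q^2+b_2^2)\|\mathbf d\|^2\le Q_{K_2}(q)\,\delta .$$

In the rest of the proof, implied constants depend only on $p,\ell,\Lambda$. By Lemma 3.2 and (2.3), the gradient at each of $\mathbf x_j^0,\dots,\mathbf x_j^p$ has norm at most $(\sqrt{K_1}+\Lambda)\|\mathbf d_j\|$. Thus $\sum_{m=-p}^{Np+p}\|\mathbf g_m\|^2=O(\delta)$. For $-p<j\le p$, the vector $\mathbf P_{[m]}(\mathbf y_m-\mathbf y_{m+j})$ is either $\mathbf 0$ or $\mathbf y_m-\mathbf y_{m+1}$. It follows that

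$$\langle\mathbf v,\mathbf X\rangle=\sum_j\alpha_j\sum_{m=0}^{Np-1}\langle\mathbf P_{[m]}\mathbf g_{m+j},\mathbf y_{m+j}\rangle+O(\delta).$$

Collect the terms with the same value of $m'=m+j$. If $p\le m'\le(N-1)p$, then every block receives the total weight $1/p$, and these terms add up to

$$\tfrac1p\langle\mathbf g_{m'},\mathbf y_{m'}\rangle\ge\tfrac1p\Delta_{k+N}.$$

There are fewer than $4p$ other values of $m'$, and each contributes $O(R\sqrt\delta)$. This proves the second inequality of (3.5). ∎

### 3.3. The asymptotic constant

The parameter $q$ in (3.4) accounts for the progress of the iterates toward $\mathbf x^*$. Its best choice is encoded in a potential function, which will also guide the construction in section 4. For $0<a<K$, let

$$\Phi(s)=\tfrac12\Big(K+\sqrt{KQ_K(2s)}\Big),\qquad z_*=\exp\Big(-\int_0^a\frac{ds}{\Phi(s)}\Big).$$

Define $\sigma:(0,1]\to[0,a]$ by $\sigma(z)=a$ for $z\le z_*$, and by $\int_0^{\sigma(z)}ds/\Phi(s)=-\ln z$ for $z\ge z_*$. The potential is

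$$V(z,r)=z\sigma(z)r^2+K(z_*-z)_+,\qquad 0<z\le1,\quad 0\le r\le1 .$$

**Lemma 3.6.**

(a) *For every $s\ge0$ there is $\theta\in(0,2)$ such that $Q_K((2-\theta)s)=\theta(2-\theta)(\Phi(s)-s)$.*

(b) *$Kz_*=C(a,K)$.*

(c) *$V$ is nonincreasing in $z$, with $V(1,r)=0$ and $V\le C(a,K)$. For $z\ne z_*$,*

$$\partial_rV=2z\sigma r,\qquad-\partial_zV=(\Phi(\sigma)-\sigma)r^2+K(1-r^2)\,1_{\{z<z_*\}}.\tag{3.6}$$

*Proof.* (a) For $\theta=2/(1+\tau)$ with $\tau>0$, expansion gives

$$\frac{Q_K((2-\theta)s)}{\theta(2-\theta)}=\frac K2-s+\frac K{4\tau}+\frac{\tau Q_K(2s)}4 .$$

Take $\tau=\sqrt{K/Q_K(2s)}$.

(b) Let $u=a/K=c^2$. The substitution $s=at$ shows that

$$-\ln z_*=\int_0^1\frac{1-\sqrt{1-4ut(1-t)}}{2t(1-t)}\,dt .$$

This expression vanishes at $u=0$, and its derivative in $u$ is

$$\int_0^1\frac{dt}{\sqrt{1-4ut(1-t)}}=\frac{\operatorname{artanh}\sqrt u}{\sqrt u}.$$

Hence $-\ln z_*=2\int_0^c\operatorname{artanh}y\,dy=(1+c)\ln(1+c)+(1-c)\ln(1-c)$.

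(c) Formula (3.6) follows from $\Phi(a)=K$ and from $z\sigma'=-\Phi(\sigma)$ on $(z_*,1]$. By (a) we have $\Phi(s)>s$. So $V$ is nonincreasing in $z$, and it is bounded by its limit $Kz_*$ as $z\to0$. Finally, $V(1,r)=0$ because $\sigma(1)=0$. ∎

**Theorem 3.7 (asymptotic rate).** *For both $K=K_1$ and $K=K_2$ we have $\overline W\le C(a,K)$.*

*Proof.* We may suppose that $\overline W>0$. Choose a sequence of integers $k\to\infty$, and an instance for each, such that $k\Delta_k/R^2\to\overline W$. After replacing $f$ by $f(R\,\cdot)/R^2$, we have $R=1$. For the $k$th instance and $0<t\le1$, put

$$F_k(t)=k\Delta_{\lfloor kt\rfloor},\qquad\rho_k(t)=r_{\lfloor kt\rfloor}\in[0,1].$$

The functions $F_k$ are nonincreasing, and $F_k(t)\le K_1/t$ by Theorem 3.3. By Helly's selection theorem, a subsequence converges pointwise to a nonincreasing function $F$ with $F(1)=\overline W$.

For $s<t$, (2.3) and Cauchy–Schwarz give

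$$a\,|\rho_k(t)-\rho_k(s)|^2\le(t-s+1/k)\,(F_k(s)-F_k(t)).$$

By the Arzelà–Ascoli argument, a further subsequence of $\rho_k$ converges locally uniformly on $(0,1]$. Its limit $\rho$ satisfies $a|\rho(t)-\rho(s)|^2\le(t-s)(F(s)-F(t))$. Cauchy–Schwarz over disjoint intervals shows that $\rho$ is locally absolutely continuous.

Apply (3.4) between the cycles $\lfloor ks\rfloor$ and $\lfloor kt\rfloor$. There $\delta=O(1/k)$, so in the limit

$$(t-s)F(t)\le\frac q2\big(\rho(s)^2-\rho(t)^2\big)+\Big(Q_K(q)(F(s)-F(t))\int_s^t\rho^2\Big)^{1/2}.$$

Let $z=\overline W/F$, a nondecreasing function with $z(1)=1$. At every point where $z$ and $\rho$ are differentiable, and for every $q\ge0$, we obtain

$$\overline W\le-qz\rho\rho'+\rho\sqrt{\overline W\,Q_K(q)\,z'}.\tag{3.7}$$

The case $q=0$ shows that $z'>0$ almost everywhere, so $z$ takes the value $z_*$ at most once.

At such a point of differentiability, take $\theta$ from Lemma 3.6(a) for $\sigma=\sigma(z)$, and let $q=(2-\theta)\sigma$. The last term of (3.7) is at most $\theta\overline W/2+Q_K(q)\rho^2z'/(2\theta)$. Rearranging and using (3.6), we find that almost everywhere

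$$\overline W\le-2\sigma z\rho\rho'+(\Phi(\sigma)-\sigma)\rho^2z'\le-\frac d{dt}V(z(t),\rho(t)).$$

Fix $t_0\in(0,1)$. Since $V$ is nonincreasing in $z$ and $2a$-Lipschitz in $r$, the function $V(z(t),\rho(t))-2a\int_{t_0}^t|\rho'|$ is nonincreasing. It therefore decreases by at least the integral of its negative derivative. Hence

$$(1-t_0)\overline W\le V(z(t_0),\rho(t_0))-V(1,\rho(1))\le C(a,K).$$

Let $t_0\to0$. ∎

## 4. Worst-case instances

We first find a curve along which the potential $V$ decreases at exactly the rate allowed above. We then construct a function on which the BCGD method follows this curve.

The function is obtained by interpolation. The next lemma adapts the convex envelope formula of Azagra, Le Gruyer, and Mudarra [2] (see also [15]) by allowing a different Hessian at each point.

**Lemma 4.1.** *Let $(\mathbf y_m,\mathbf g_m,f_m,\mathbf H_m)$ be a finite family in which $\mathbf 0\prec\mathbf H_m\preceq\Lambda'\mathbf I$ and all diagonal blocks of $\mathbf H_m$ are at most $\ell'\mathbf I$. Suppose that for all $m,m'$,*

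$$f_m-f_{m'}-\langle\mathbf g_{m'},\mathbf y_m-\mathbf y_{m'}\rangle\ge\tfrac12\langle\mathbf H_m^{-1}(\mathbf g_m-\mathbf g_{m'}),\mathbf g_m-\mathbf g_{m'}\rangle.\tag{4.1}$$

*Let $f$ be the convex envelope of $\min_mq_m$, where*

$$q_m(\mathbf x)=f_m+\langle\mathbf g_m,\mathbf x-\mathbf y_m\rangle+\tfrac12\langle\mathbf H_m(\mathbf x-\mathbf y_m),\mathbf x-\mathbf y_m\rangle .$$

*Then $\nabla f$ has global constant $\Lambda'$ and block constants $\ell'$, and $f(\mathbf y_m)=f_m$, $\nabla f(\mathbf y_m)=\mathbf g_m$ for all $m$.*

*Proof.* Condition (4.1) says that each affine function $l_{m'}=f_{m'}+\langle\mathbf g_{m'},\cdot-\mathbf y_{m'}\rangle$ lies below each $q_m$. Hence $l_m\le f\le q_m$, which determines the value and the gradient at $\mathbf y_m$.

The function $q=\min_mq_m$ satisfies

$$q(\mathbf x+\mathbf h)+q(\mathbf x-\mathbf h)-2q(\mathbf x)\le\max_m\langle\mathbf H_m\mathbf h,\mathbf h\rangle .$$

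The envelope $f$ satisfies the same inequality, as one sees by translating all points of a convex combination by $\pm\mathbf h$. Thus both $f$ and $\frac{\Lambda'}2\|\cdot\|^2-f$ are convex, which means that $\nabla f$ is $\Lambda'$-Lipschitz. Restricting $\mathbf h$ to one block gives the constant $\ell'$. ∎

In the next lemma $a_0,b_0>0$ are given, and

$$w=a_0+\mathrm ib_0,\qquad K_0=\frac{|w|^2}{a_0}=a_0+\frac{b_0^2}{a_0}.$$

The objects $\Phi,z_*,\sigma,V$ are those of section 3.3 for the pair $(a_0,K_0)$. Note that $2a_0\Phi(s)=|w|^2+|w||w-2s|$.

**Lemma 4.2.** *Let $0<z_0<z_*$ and $T=C(a_0,K_0)-(K_0-a_0)z_0$. There exist a real Hilbert space $\mathcal H$, real linear isometries $\iota_t:\mathbb C\to\mathcal H$ and nonzero numbers $\zeta(t)\in\mathbb C$, both Lipschitz in $t\in[0,T]$, and a curve $\mathbf x(t)$ in the unit ball of $\mathcal H$ with $\dot{\mathbf x}=-\iota_t\zeta$, such that the following holds. The functions $\mathbf v=\iota_t(\bar w\zeta)$ and $F=\langle\mathbf v,\mathbf x\rangle$ satisfy $F\ge1$, $\dot F=\langle\mathbf v,\dot{\mathbf x}\rangle$, and, for some $c_0>0$,*

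$$F(t)-\langle\mathbf v(s),\mathbf x(t)\rangle\ge c_0(t-s)^2,\qquad s,t\in[0,T].\tag{4.2}$$

*Proof.* Let $\omega=\arg w$ and $\phi(z)=\frac12\big(\omega+\arg(w-2\sigma(z))\big)$. The function $\phi$ is Lipschitz and nonincreasing, takes values in $[\omega,\pi/2]$, and equals $\pi/2$ for $z\le z_*$. Put $A=|w|\cos(\phi-\omega)\in[b_0,|w|]$. Since $\phi$ bisects the angle between $w$ and $w-2\sigma$,

$$A(A-2\sigma\cos\phi)=|w||w-2\sigma|\cos^2(\phi-\omega)=\tfrac12\big(|w||w-2\sigma|+|w|^2\big)-a_0\sigma=a_0(\Phi(\sigma)-\sigma).\tag{4.3}$$

Starting from $(z,r,\vartheta)=(z_0,1,0)$, solve

$$\dot z=a_0z^2h^2,\qquad\dot r=-h\cos\phi,\qquad r\dot\vartheta=h\sin\phi,\qquad\text{where } h=\frac1{zrA}.$$

Since $d\ln r/d\ln z=-A\cos\phi/a_0$ is bounded and nonpositive, $r$ stays in a compact subset of $(0,1]$ while $z\le1$. Thus $h$, $\dot z$, and $\dot\vartheta$ lie between positive constants, and $z$ reaches $1$ in finite time.

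As long as $z\le z_*$, we have $r=1$. Hence (3.6) and (4.3) give

$$-\frac d{dt}V(z,r)=\frac{2\sigma\cos\phi}A+\frac{a_0(\Phi(\sigma)-\sigma)}{A^2}=1 .$$

So $z$ reaches $1$ exactly at time $V(z_0,1)=T$.

In $\mathcal H=L^2(\mathbb R)$, let $\mathbf u(\vartheta)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-\vartheta)^2}$. Then $\langle\mathbf u(\vartheta),\mathbf u(\vartheta+\tau)\rangle=e^{-\tau^2/2}$. In particular, $\mathbf u(\vartheta)$ and $\mathbf u'(\vartheta)$ are orthonormal. Define

$$\mathbf x=r\,\mathbf u(\vartheta),\qquad\iota_t(\alpha+\mathrm i\beta)=\alpha\mathbf u(\vartheta)-\beta\mathbf u'(\vartheta),\qquad\zeta=he^{\mathrm i\phi}.$$

Then $\dot{\mathbf x}=-\iota_t\zeta$ and $\mathbf v=\mu\,(\mathbf u-\tan(\phi-\omega)\mathbf u')$, where $\mu=1/(zr)$. It follows that $F=r\mu=1/z\ge1$ and $\dot F=-a_0h^2=\langle\mathbf v,\dot{\mathbf x}\rangle$.

Regard $\mu$ as a function of $\vartheta$. Comparing the derivative of $r\mu$ with $\langle\mathbf v,\dot{\mathbf x}\rangle$ shows that $\mu'/\mu=-\tan(\phi-\omega)$, which is nondecreasing. Thus $\mu$ is convex and $\mathbf v=\mu\mathbf u+\mu'\mathbf u'$. With $\tau=\vartheta(t)-\vartheta(s)$, we obtain

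$$\langle\mathbf v(s),\mathbf x(t)\rangle=r(t)\big(\mu(\vartheta(s))+\mu'(\vartheta(s))\tau\big)e^{-\tau^2/2}\le F(t)e^{-\tau^2/2}.$$

This implies (4.2), because $F\ge1$ and $|\tau|$ is bounded and comparable to $|t-s|$. ∎

To make the method follow this curve, we place $p$ copies of it in the $p$ blocks and couple them by a circulant operator. The case of a single nonzero eigenvalue is a time-dependent analogue of the example of Sun and Ye [14].

**Theorem 4.3 (lower bound).** *Let $\lambda_1,\dots,\lambda_{p-1}\in[0,\Lambda]$ satisfy $\lambda_1>0$ and $\sum_l\lambda_l\le p\ell$. Put*

$$a_0=1-\frac1{2p}\sum_l\lambda_l,\qquad b_0=\frac1{2p}\sum_l\lambda_l\cot\frac{\pi l}p,\qquad K_0=a_0+\frac{b_0^2}{a_0}.$$

*If $b_0>0$, then $\underline W\ge C(a_0,K_0)$.*

*Proof.* By continuity, we may shrink the $\lambda_l$ slightly and assume that $\max_l\lambda_l\le\Lambda-2\eta$ and $\frac1p\sum_l\lambda_l\le\ell-2\eta$ for some $\eta>0$. Fix $z_0$ and the curve of Lemma 4.2. For large $k$, let $\varepsilon=T/(k+1)$. All implied constants below are independent of $k$.

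*Step 1: the coupling.* Number the blocks of $\mathcal H^p$ from $0$ to $p-1$, and use the inner product $\frac1p\sum_j\langle\mathbf X_j,\mathbf Y_j\rangle$. Dividing by $\sqrt p$ is a block-preserving isometry onto the usual product space, so this choice is harmless. Let $\mathbf S$ be the cyclic shift $(\mathbf S\mathbf X)_j=\mathbf X_{j-1}$.

Let $\mathbf B$ be the Hermitian circulant matrix with eigenvalue $\lambda_l$ on the vector $(e^{-2\pi\mathrm ilj/p})_j$, where $\lambda_0=0$. Set $\mathbf H(t)=\iota_t\mathbf B\iota_t^*$, with $\iota_t$ acting blockwise. This operator is positive semidefinite, has norm at most $\Lambda-2\eta$, and has diagonal blocks at most $(\ell-2\eta)\mathbf I$. It commutes with $\mathbf S$, and the blocks of any vector in its range sum to zero.

For $l\ne0$, the coefficient of $(j/p)_j$ on the $l$th eigenvector is

$$\frac1{p(e^{2\pi\mathrm il/p}-1)}=-\frac{1+\mathrm i\cot(\pi l/p)}{2p}.\tag{4.4}$$

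So the zeroth entry of $\mathbf B(j/p)_j$ is $\bar w-1$. For $\mathbf Z(t)=(\frac jp\dot{\mathbf x}(t))_j$, this means that $(\mathbf H\mathbf Z)_0=-\mathbf v-\dot{\mathbf x}$.

*Step 2: the data.* For $0\le t\le T-\varepsilon$, let $\mathbf e(t)=\mathbf x(t)-\mathbf x(t+\varepsilon)+\varepsilon\dot{\mathbf x}(t)$. It has size $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. Define

$$\mathbf Y(t)=\big(\mathbf x(t+j\varepsilon/p)\big)_j,\qquad\mathbf G=\varepsilon(\mathbf v,\dots,\mathbf v)+\varepsilon\mathbf H\mathbf Z+(\mathbf e,-\mathbf e,\mathbf 0,\dots,\mathbf 0).$$

Both the size and the Lipschitz constant of $\mathbf G$ are $O(\varepsilon)$. The mean of its blocks is $\varepsilon\mathbf v$, and its zeroth block is $\mathbf x(t)-\mathbf x(t+\varepsilon)$. Let

$$\varphi(t)=\varepsilon F(0)+\int_0^t\langle\mathbf G,\dot{\mathbf Y}\rangle=\varepsilon F(t)+O(\varepsilon^2).$$

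For $0\le m\le kp$, put $t_m=m\varepsilon/p$ and

$$\mathbf y_m=\mathbf S^m\mathbf Y(t_m),\quad\mathbf g_m=\mathbf S^m\mathbf G(t_m),\quad f_m=\varphi(t_m),\quad\mathbf H_m=\mathbf H(t_m)+\eta\mathbf I .$$

The vectors $\mathbf Y(t)$ and $\mathbf S\mathbf Y(t+\varepsilon/p)$ differ only in block $0$, where their difference is $\mathbf x(t)-\mathbf x(t+\varepsilon)$. Hence $\mathbf y_{m+1}$ is obtained from $\mathbf y_m$ by subtracting block $m\bmod p$ of $\mathbf g_m$. The points $\mathbf y_m$ are therefore the BCGD subiterates for any function that interpolates these data.

We add one more element, which will be the minimizer:

$$\mathbf y_*=\mathbf g_*=\mathbf 0,\qquad f_*=\varepsilon^{3/2},\qquad\mathbf H_*=\eta\mathbf I .$$

The data involve only finitely many vectors and planes of $\mathcal H$. We restrict them to the span of these, so that all blocks are finite dimensional.

*Step 3: verification of (4.1).* Let $t=t_m$, $s=t_{m'}$, and $j=m'-m$. The left-hand side of (4.1) equals $I_1+I_2$, where

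$$I_1=\int_s^t\langle\mathbf G(\tau)-\mathbf G(s),\dot{\mathbf Y}(\tau)\rangle\,d\tau,\qquad I_2=\langle(\mathbf I-\mathbf S^j)\mathbf G(s),\mathbf Y(t)\rangle .$$

With $\mathbf H=\mathbf H(t)$, the right-hand side equals

$$I_3=\tfrac12\big\langle(\mathbf H+\eta\mathbf I)^{-1}(\mathbf G(t)-\mathbf S^j\mathbf G(s)),\ \mathbf G(t)-\mathbf S^j\mathbf G(s)\big\rangle .$$

Every block of $\dot{\mathbf Y}$ is $\dot{\mathbf x}+O(\varepsilon)$. By (4.2), for small $\varepsilon$,

$$I_1=\varepsilon\big(F(t)-\langle\mathbf v(s),\mathbf x(t)\rangle\big)+O(\varepsilon^2(t-s)^2)\ge\tfrac12c_0\varepsilon(t-s)^2 .$$

If $p$ divides $j$, then $I_2=0$ and $I_3=O(\varepsilon^2(t-s)^2)$, so (4.1) holds.

Otherwise, let $\mathbf Z'=(\mathbf I-\mathbf S^j)\mathbf Z(t)$. Both $(\mathbf I-\mathbf S^j)\mathbf G(s)$ and $\mathbf G(t)-\mathbf S^j\mathbf G(s)$ equal

$$\varepsilon\mathbf H\mathbf Z'+O(\varepsilon|t-s|+\varepsilon^2).$$

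The blocks of the first of these vectors sum to zero, and $\mathbf Y(t)=(\mathbf x(t),\dots,\mathbf x(t))+\varepsilon\mathbf Z(t)+O(\varepsilon^2)$. Also, $\langle\mathbf H\mathbf Z',\mathbf Z(t)\rangle=\frac12\langle\mathbf H\mathbf Z',\mathbf Z'\rangle$, because $\mathbf S$ is orthogonal and commutes with $\mathbf H$. Therefore

$$I_2-I_3=\frac{\eta\varepsilon^2}2\big\langle\mathbf H(\mathbf H+\eta\mathbf I)^{-1}\mathbf Z',\mathbf Z'\big\rangle+O(\varepsilon^2|t-s|+\varepsilon^3).$$

By (4.4) with $l=1$, the inner product is at least $\lambda_1|\zeta(t)|^2/((\lambda_1+\eta)p^2)$. Thus, for some $c_1>0$,

$$I_1+I_2-I_3\ge\tfrac12c_0\varepsilon(t-s)^2+c_1\varepsilon^2-O(\varepsilon^2|t-s|+\varepsilon^3)\ge c_1\varepsilon^2-O(\varepsilon^3)>0 .$$

For the pairs involving the index $*$, the right-hand side of (4.1) is $O(\varepsilon^2)$. The two left-hand sides are

$$f_m-f_*\ge\varepsilon-O(\varepsilon^{3/2}),\qquad f_*-f_m+\langle\mathbf g_m,\mathbf y_m\rangle=\varepsilon^{3/2}+O(\varepsilon^2).$$

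So (4.1) holds for all pairs once $k$ is large.

*Step 4: the instance.* Let $f$ be the function given by Lemma 4.1. Each quadratic $q_m$ with $m\ne*$ is strongly convex, and its minimum is at least $f_m-\|\mathbf g_m\|^2/(2\eta)>f_*$. All the quadratics therefore dominate $f_*+\eta'\|\cdot\|^2$ for some $\eta'>0$. Hence $\mathbf 0$ is the unique minimizer of $f$.

Now add $\frac\eta2(\|\cdot\|-1)_+^2$ to $f$. The sum has constants $\ell$ and $\Lambda$. It interpolates the same data, since $\|\mathbf y_m\|\le1$, and it satisfies

$$R(\mathbf y_0)\le1+\sqrt{2(f_0-f_*)/\eta}=1+O(\sqrt\varepsilon).$$

The error after $k$ cycles is $f_{kp}-f_*\ge\varepsilon-O(\varepsilon^{3/2})$. It follows that $\underline W\ge T$, and we let $z_0\to0$. ∎

## 5. The sharp constant and the choice of stepsize

Theorems 3.7 and 4.3 lead to the main result of the paper.

**Theorem 5.1 (sharp worst-case constant of the BCGD method).** *Let $C$ be given by (3.1).*

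(a) *If $\Lambda=p\ell$ and $p\ge3$, then*

$$C\Big(a,\ a+\frac{\ell^2}{4a}\cot^2\frac\pi p\Big)\le\underline W\le\overline W\le C\Big(a,\ 1+\frac{\ell^2(p+3)^2}{4\pi^2a}\Big).$$

*The ratio of the two outer terms tends to $1$ as $p\to\infty$, uniformly in $\ell\in(0,2)$.*

(b) *Fix $\ell_0<2$. As $\nu=p\ell/\Lambda\to\infty$, uniformly over all $(p,\ell,\Lambda)$ with $\ell\le\ell_0$,*

$$(1-o(1))\,C(a,K_1)\le\underline W\le\overline W\le C(a,K_1).$$

*Proof.* The upper bounds are those of Theorem 3.7. The ratio $C(a,K)/K$ is a uniformly continuous function of $a/K$ and is at least $1/4$. It is therefore enough to choose the $\lambda_l$ in Theorem 4.3 so that $a_0/a\to1$ and $K_0/K\to1$, where $K=K_2$ in (a) and $K=K_1$ in (b). We will use the inequality $K_0\ge2b_0$.

(a) Take $\lambda_1=p\ell$ and $\lambda_l=0$ for $l>1$. Then $a_0=a$ and $b_0=\frac\ell2\cot\frac\pi p$, which gives the stated lower bound. Since $b_2/b_0=1+O(1/p)$,

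$$K_2-K_0=\frac\ell2+\frac{b_2^2-b_0^2}a=O(K_0/p).$$

(b) Take $\lambda_l=\Lambda$ for $l\le m_0=\lfloor\nu-\nu/\ln\nu\rfloor$, and $\lambda_l=0$ otherwise. Then $a_0=1-\ell m_0/(2\nu)=(1+o(1))a$.

By the antisymmetry of the cotangent, the sum defining $b_0$ may be stopped at $m_1=\min\{m_0,p-1-m_0\}$. For large $\nu$ we have $\nu/\ln\nu-1\le m_1\le\min\{\nu,p/2\}$. Since $|\cot y-1/y|\le1$ on $(0,\pi/2]$,

$$b_0=\frac\Lambda{2\pi}\big(\ln m_1+O(1)\big)=(1+o(1))\,b_1 .$$

Thus $b_1^2/a=(1+o(1))b_0^2/a_0$. The remaining part of $K_1-K_0$ is $1-a_0+\Lambda/a=O(\Lambda)=o(b_0)=o(K_0)$. ∎

We now return to the original variables and to the two stepsize rules of [3].

**Corollary 5.2 (exact stepsize rule).** *Let $\bar L_i=L_i$. There is $k_0$, depending only on $p$, such that*

$$f(\mathbf x_k)-f^*\le\Big(1+\frac{(p+3)^2}{2\pi^2}\Big)\frac{L_{\max}R^2(\mathbf x_0)}k,\qquad k\ge k_0 .$$

*The infimum of the constants for which such a statement holds is $p^2/(2\pi^2)+O(p)$.*

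*Proof.* Take $\ell=1$ and $\Lambda=p$. The inequality follows from $\overline W\le C(\frac12,K_2)<K_2$. When all $L_i=1$, Theorem 5.1(a) gives the lower bound $C(\frac12,\frac12\csc^2\frac\pi p)$. It remains to note that $C(\frac12,K)=K-O(1)$. ∎

**Corollary 5.3 (conservative stepsize rule).** *Let $\bar L_i=L$. Then*

$$f(\mathbf x_k)-f^*\le\Big(3+\frac{(\ln p+11)^2}{2\pi^2}\Big)\frac{LR^2(\mathbf x_0)}{k+4},\qquad k=0,1,\dots.$$

*The smallest constant for which this holds is $(1+o(1))\ln^2p/(2\pi^2)$.*

*Proof.* Apply Theorems 3.3 and 5.1(b) with $\ell=\Lambda=1$, so that $\nu=p$. ∎

Since Theorem 5.1 is uniform in the stepsize, we may optimize over it. Consider the stepsizes $\gamma/L_i$, for which $(\ell,\Lambda)=(\gamma,p\gamma)$, and the stepsize $\gamma/L$, for which $(\ell,\Lambda)=(\gamma,\gamma)$. In both families the squared normalized radius is proportional to $1/\gamma$. The quantity to be minimized is therefore $\overline W/\gamma$.

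**Corollary 5.4 (best constant stepsize).** *Let $\beta_p=p/(2\pi)$ for the stepsizes $\gamma/L_i$, and let $\beta_p=\ln p/(2\pi)$ for the stepsize $\gamma/L$. Let $y_*$ minimize $C(1,1+y^2)/y$ over $y>0$, with minimal value $c_*$. Then, as $p\to\infty$,*

$$\inf_{0<\gamma\le1}\overline W/\gamma=(c_*+o(1))\,\beta_p ,$$

*and this value is asymptotically attained at $\gamma=y_*/\beta_p$. The same holds for $\underline W$.*

*Proof.* The minimum exists because $C(1,1+y^2)\ge(1+y^2)/4$. Put $y=\gamma\beta_p/a$, which ranges over $(0,2\beta_p]$. In the proof of Theorem 5.1 we have $a_0=(1+o(1))a$ and $b_0=(1+o(1))\gamma\beta_p$, uniformly in $\gamma$. Since $C$ is homogeneous of degree one, both $\underline W/\gamma$ and $\overline W/\gamma$ equal

$$(1+o(1))\,\beta_p\,\frac{C(1,1+y^2)}y,$$

uniformly in $\gamma$. Finally, $y\to y_*$ when $\gamma=y_*/\beta_p$. ∎

*Remark* 5.1. Numerical evaluation gives $y_*\approx0.54$ and $c_*\approx0.94$. The leading terms are compared with those of [3] in Table 5.1. That shorter steps improve the worst case was observed numerically in [6].

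**Table 5.1.** *Leading term of the worst-case constant for large $p$, in units of $L_{\max}R^2/k$ in the first row and $LR^2/k$ in the second.*

| Stepsize | Bound of [3], $\gamma=1$ | Sharp value, $\gamma=1$ | Best $\gamma$ | Sharp value, best $\gamma$ |
|---|---|---|---|---|
| $\gamma/L_i$ | $4p^3L_{\max}^2/L_{\min}^2$ | $p^2/(2\pi^2)$ | $\approx3.4/p$ | $\approx0.15\,p$ |
| $\gamma/L$ | $4p$ | $\ln^2p/(2\pi^2)$ | $\approx3.4/\ln p$ | $\approx0.15\ln p$ |

*Remark* 5.2. For fixed $p$ and $\gamma\to0$, the bounds of Theorem 3.7 tend to $1/4$. This agrees with the exact rate $L\|\mathbf x_0-\mathbf x^*\|^2/(4k\gamma+2)$ of the gradient method [4]. Formula (3.1) describes the whole transition from that regime to the one in which the cyclic order dominates the error.

## 6. Concluding remarks

We have determined the constant in the sublinear rate of the cyclic BCGD method, up to a factor that tends to one with the number of blocks. The result covers the exact rule, the conservative rule, and all their shortened versions.

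Several questions remain. The limit in $k$ is taken before the limit in $p$, and for a fixed $p$ our upper and lower bounds do not coincide. The threshold $k_0$ in Corollary 5.2 comes from a compactness argument and is not explicit, whereas Theorem 3.3 and Corollary 5.3 hold for every $k$. The sharp constant is also not identified when $p\ell/\Lambda$ stays bounded and larger than one. Finally, the block dimensions in section 4 grow with $k$, and it would be interesting to know whether scalar blocks admit a smaller constant.
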